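# A Graded Shrinking Method for Training Linear SVM in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual coordinate descent solvers for linear SVM rely on shrinking, which stops visiting instances far from the margin. Their convergence theory does not say how much this can save. This paper gives a graded form of shrinking and proves that it changes the complexity of training. Take any data set with $l$ instances and rank $r$, and randomly rescale each instance by a relative amount $\sigma$. Our method solves the resulting L1-SVM with $\tilde O\big(l+(l+r\sqrt l)\sqrt{C/\sigma}\big)$ expected visits to instances, where the accuracy enters only through logarithms. For fixed $C$ and $\sigma$, the running time is nearly linear in the number of nonzeros, plus a polynomial in the number of features. Without shrinking, dual coordinate descent needs nearly $l^2$ visits even with one feature. We also show that the term $l\sqrt{C/\sigma}$ is optimal in a class of methods that contains ours and the usual shrinking rules.

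## 1. Introduction

Let $(x_i,y_i)$, $i=1,\dots,l$, be training pairs with $x_i\in R^n$, $\|x_i\|\le1$ and $y_i\in\{-1,+1\}$. For a penalty parameter $C>0$, the linear L1-SVM is

$$\min_w\ \frac12w^Tw+C\sum_{i=1}^l\max(1-y_iw^Tx_i,0). \tag{1}$$

With $Q_{ij}=y_iy_jx_i^Tx_j$, its dual is

$$\min_{\alpha\in\Omega}\ f(\alpha)=\frac12\alpha^TQ\alpha-\sum_i\alpha_i,\qquad \Omega=[0,C]^l. \tag{2}$$

Hsieh et al. (2008) minimize (2) over one variable at a time while storing $w=\sum_jy_j\alpha_jx_j$. The partial derivative

$$G_i=\nabla_if(\alpha)=y_iw^Tx_i-1 \tag{3}$$

and the update of $w$ then involve only $x_i$. We call such an operation a *visit* to instance $i$. Their method is the basis of LIBLINEAR (Fan et al., 2008).

They prove that $O(\log(1/\epsilon))$ sweeps reach accuracy $\epsilon$, which suggests that accurate training costs little more than reading the data. The hidden constant, however, depends on the data and can grow with $l$. They also adopt shrinking (Joachims, 1998), which sets a bounded variable aside when $G_i$ strongly favors that bound. It helps in their experiments, but they give no bound on the saving.

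Later work has clarified the rate. Wang and Lin (2014) prove global linear convergence in terms of an error-bound constant, and Gladin and Ibodova (2026) sharpen it using the optimal margins. These constants can be arbitrarily bad. Shalev-Shwartz and Zhang (2013; 2016) avoid them at the price of a polynomial dependence on $1/\epsilon$. In the scaling of (1), their accelerated method needs $\tilde O(l+Cl^{3/2}/\sqrt\epsilon)$ visits. Interior point methods depend only logarithmically on $1/\epsilon$, but their bounds multiply the number of instances by a power of $n$, even for sparse data.

We show that *a suitable form of shrinking gives high accuracy in nearly linear time, for any data set after a random rescaling of its instances, provided that its rank is not too large*. The setting is the smoothed analysis of Spielman and Teng (2004). Labels, directions and sparsity patterns are arbitrary and are left unchanged. The three main results are as follows.

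- The expected number of visits is $\tilde O(l+(l+r\sqrt l)\sqrt{C/\sigma})$. For fixed $C$ and $\sigma$, this is $\tilde O(l)$ if $r\le\sqrt l$, and $\tilde O(l^{3/2})$ in every dimension.
- Dual coordinate descent in any non-adaptive order needs $\Omega(l^2/(\sigma\log l))$ visits, already when $n=1$.
- Every method that changes a variable only after seeing it violate optimality needs $\Omega(l\sqrt{C/\sigma})$ visits on some data and initial point.

To our knowledge, the first is the first high-accuracy bound for L1-SVM that is nearly linear in the number of nonzeros up to an additive polynomial in $n$, even for perturbed data. Our rule differs from the threshold rule of LIBLINEAR: it lowers the frequency of a variable gradually and never removes it.

Section 2 presents the method and its complexity. Section 3 explains how to solve its sub-problems. Section 4 gives the two lower bounds and compares related work. Section 5 concludes, and all proofs are in the appendix.

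## 2. A Graded Shrinking Method

Let $f^*$ be the optimal value of (2), and define

$$\Delta(\alpha)=f(\alpha)-f^*,\qquad \operatorname{gap}(\alpha)=\max_{v\in\Omega}\nabla f(\alpha)^T(\alpha-v).$$

By (3), $\operatorname{gap}(\alpha)=\sum_i(\alpha_iG_i+C\max(-G_i,0))$, which is the duality gap. It therefore bounds both $\Delta(\alpha)$ and the primal error of $w$.

An outer iteration starts from $\alpha$, computes all $G_i$, and forms a diagonal matrix

$$D_{ii}=\frac{|G_i|}{4C}+\rho, \tag{4}$$

where $\rho>0$ is a floor. It then considers the sub-problem

$$\min_{u\in\Omega}\ F(u)=f(u)+\frac12(u-\alpha)^TD(u-\alpha), \tag{5}$$

and accepts any $\alpha^+\in\Omega$ with

$$\max_{v\in\Omega}\nabla F(\alpha^+)^T(\alpha^+-v)\le\delta. \tag{6}$$

Ordinary shrinking amounts to choosing each $D_{ii}$ from $\{0,\infty\}$. Under (4), a variable is held more firmly the farther its instance lies from the margin. Section 3 solves (5) by visiting instance $i$ about

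$$k_i=\sqrt{1+1/D_{ii}} \tag{7}$$

times, up to a logarithmic factor.

The weights come from the current $w$, so they may hold back a variable that needs to move. To see why this does little harm, let $\rho=\delta=0$ and $d=\alpha^+-\alpha$. Condition (6) gives $\operatorname{gap}(\alpha^+)\le\frac14\sum_i|G_id_i|$. The negative terms among the $G_id_i$ have total size at most $\operatorname{gap}(\alpha)$. Since $G^Td\le0$, so do the positive terms. Hence

$$\operatorname{gap}(\alpha^+)\le\tfrac12\operatorname{gap}(\alpha)$$

for every data set and every $\alpha$. There is no initial phase in which the support vectors must be identified.

The floor $\rho$ limits the work spent on instances at the margin, and we find a suitable value by trial. Let $0<\epsilon\le1$ and $l\ge2$, and set

$$B=(1+lC)^2,\qquad \delta=\frac{\epsilon^2}{32B},\qquad R=\Big\lceil4\ln\frac{8B^2}{\epsilon^2}\Big\rceil,\qquad L=\log\frac{2l(1+C)}{\epsilon}.$$

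The notation $\tilde O$ hides powers of $L$.

**Algorithm 1** Graded shrinking for L1-SVM

- Given $\alpha\in\Omega$.
- For $\rho=1,\,1/4,\,1/16,\dots$, repeat the following $R$ times.
  - (a) Compute $G$ by (3) and $D$ by (4).
  - (b) Starting from $u=\alpha$, repeat Algorithm 2 until $\alpha^+=u$ satisfies (6).
  - (c) Set $\alpha\leftarrow\alpha^+$. Stop if $\operatorname{gap}(\alpha)\le\epsilon$.

Let $\Omega^*$ be the solution set of (2). Let $\kappa$ be the smallest number such that

$$\operatorname{dist}(\alpha,\Omega^*)^2\le\kappa^2\Delta(\alpha),\qquad\forall\alpha\in\Omega. \tag{8}$$

**Theorem 1** *For any data, Algorithm 1 stops at the latest during the first stage with $\rho\le\max(\kappa^{-2},\epsilon/(2lC^2))$. Its expected number of visits is*

$$O\Big(L^2\,l\,\big(1+\min(\kappa,C\sqrt{l/\epsilon})\big)\Big).$$

Theorem 1 recovers the known accelerated bounds up to logarithms, but it charges every instance as if it lay on the margin. Our main result uses the fact that few instances can do so at once.

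We call the data *$\sigma$-perturbed* if $x_i=t_i\bar x_i$, where

- the labels and the vectors $\bar x_i$ are arbitrary, with $\|\bar x_i\|\le1$;
- the $t_i\in[1/2,1]$ are independent and have densities at most $1/\sigma$.

For example, $t_i$ may be uniform on $[1-\sigma,1]$. Let $r\ge1$ be the rank of $[\bar x_1,\dots,\bar x_l]$.

We charge a fixed cost $n_i\ge1$ for a visit to instance $i$, and write $N=\sum_in_i$ and $\hat n=\max_in_i$. Taking $n_i=1$ counts visits. Taking $n_i$ to be the number of nonzeros of $x_i$ counts arithmetic operations, up to a constant.

**Theorem 2** *On $\sigma$-perturbed data, from any initial point, Algorithm 1 returns $\alpha$ with $\operatorname{gap}(\alpha)\le\epsilon$ at an expected cost of*

$$O\Big(L^4\Big(N+\big(N+\hat n\,r\sqrt l\big)\sqrt{C/\sigma}\Big)\Big). \tag{9}$$

*The expectation is over the perturbation and the algorithm's sampling.*

The algorithm does not need to know $\sigma$, $r$ or $\kappa$. Since $\hat nr\sqrt l\le l+\hat n^2r^2$, the time is $\tilde O(N+\operatorname{poly}(n))$ for fixed $C$ and $\sigma$. No condition number of the data appears.

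The proof rests on two facts. First, simultaneously for all $w$ and $\tau$, only $O(l\tau/\sigma+r\log l)$ instances have $|G_i|\le\tau$. Second, $E\kappa=O(\sqrt{Cl\log l/\sigma})$ in any dimension.

## 3. Implementation Issues

### 3.1. Solving the Sub-problems

We apply the accelerated coordinate method of Qu and Richtárik (2016), which extends that of Fercoq and Richtárik (2015). We use square-root sampling (Allen-Zhu et al., 2016; Nesterov & Stich, 2017):

$$S=\sum_ik_i,\qquad p_i=k_i/S.$$

Momentum changes every variable at each step. Following Lee and Sidford (2013), we avoid this cost by storing the iterate as $z+cq$, where $c$ is a scalar. We maintain $w_z=\sum_iy_iz_ix_i$ and $w_q=\sum_iy_iq_ix_i$.

**Algorithm 2** One run on sub-problem (5)

- Given $u\in\Omega$, set $z=u$, $q=0$, $c=1$, and form $w_z,w_q$.
- For $t=0,\dots,\lceil4S\rceil$:
  - (a) Set $\theta=2/(t+2S)$ and $c\leftarrow(1-\theta)c$. Draw $i$ with probability $p_i$.
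  - (b) $g=y_i(w_z+cw_q)^Tx_i-1+D_{ii}(z_i+cq_i-\alpha_i)$.
  - (c) $d=\min\big(\max\big(z_i-\frac{p_ig}{\theta(1+D_{ii})},0\big),C\big)-z_i$.
  - (d) $z_i\leftarrow z_i+d$ and $q_i\leftarrow q_i+(\theta/p_i-1)d/c$. Update $w_z,w_q$.
- Return $u=z+cq$.

Each step is one visit. With an alias table, drawing $i$ takes constant time. Initialization and the test (6) take $O(1)$ visits per instance.

**Lemma 1** *A run returns a point of $\Omega$ and divides the expected value of $F(u)-\min_\Omega F$ by at least four. Step (b) of Algorithm 1 has expected cost $O(L\sum_in_ik_i)$.*

### 3.2. A Version without Momentum

One may instead solve (5) by the exact one-variable updates of Hsieh et al. (2008), drawing $i$ with probability proportional to $k_i^2$. This is importance sampling in the sense of Zhao and Zhang (2015). A run then consists of $\lceil2\sum_ik_i^2\rceil$ updates.

**Corollary 1** *On $\sigma$-perturbed data with $l\ge10$, this version stops within $\tilde O(l+rlC/\sigma)$ visits with probability at least $0.9$.*

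Thus, for a fixed number of features, the nearly linear cost does not depend on acceleration.

## 4. Relations with Other Methods

### 4.1. Coordinate Descent without Shrinking

Call an order *non-adaptive* if its sequence of indices is independent of $t_1,\dots,t_l$. The cyclic, randomly permuted and online orders of Hsieh et al. (2008) are non-adaptive.

**Theorem 3** *Let $l=4m\ge28$, $\sigma\le1/2$ and $C=n=1$. Let the $x_i$ be independent and uniform on $[1-\sigma,1]$, with $3m$ positive and $m$ negative labels. Apply exact coordinate minimization to (2), from $\alpha=0$, in any non-adaptive order. After*

$$T\le\frac{l^2}{30000\,\sigma\ln l}$$

*updates, the probability that $\Delta(\alpha)\le\sigma/(4l^3)$ is at most $0.6$.*

On the same data and at the same accuracy, Corollary 1 gives $\tilde O(l/\sigma)$ visits. Graded shrinking therefore saves a factor of almost $l$.

Gladin and Ibodova (2026) give a two-variable example in which a small margin makes cyclic descent slow. Theorem 3 shows that such pairs arise by themselves in random data, and that they slow every non-adaptive order from the usual initial point.

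### 4.2. Other Shrinking Rules

A variable *violates optimality* if $G_i<0$ and $\alpha_i<C$, or if $G_i>0$ and $\alpha_i>0$. We call a possibly randomized method *violation-driven* if it operates as follows.

- It receives an initial point $\alpha^0$ and the norms $\|x_i\|$. All variables are initially locked.
- In each visit it chooses $i$ and a point of $\Omega$ that agrees with $\alpha^0$ on the locked variables. It learns $G_i$ at that point.
- If the variable violates optimality there, it is unlocked and $x_i$ is revealed.
- Its output agrees with $\alpha^0$ on the variables that are still locked.

The class places no restriction on step sizes, momentum or the choice of indices. It contains Algorithm 1. It also contains dual coordinate descent with threshold shrinking, gap-based screening or gradient-based sampling.

**Theorem 4** *Let $\sigma\le1/100$, $1\le C\le1/\sigma$ and $l\ge2\sqrt C\sigma^{-3/2}$. For every violation-driven method, there are $\sigma$-perturbed data with $n=O(\sqrt{C/\sigma})$ and an initial point such that, with probability at least $1/2$, reaching $\Delta(\alpha)<\sigma^2/2$ takes more than $l\sqrt{C/\sigma}/220$ visits.*

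These data have $r=O(\sqrt l)$, so Theorem 2 matches the bound up to logarithms. The proof hides a chain among many identical-looking instances. Chains are a standard device in lower bounds; see, e.g., Woodworth and Srebro (2016).

### 4.3. Existing Linear SVM Methods

Table 1 collects the bounds for coordinate methods.

*Table 1.* Numbers of visits, without logarithmic factors.

| Method | Data | Visits |
|---|---|---|
| Random coordinates (Shalev-Shwartz & Zhang, 2013) | any | $l+C^2l^2/\epsilon$ |
| Accelerated (Shalev-Shwartz & Zhang, 2016) | any | $l+Cl^{3/2}/\sqrt\epsilon$ |
| Accelerated with restarts (Fercoq & Qu, 2020) | any | $l(1+\kappa)$ |
| Non-adaptive order, $C=1$ (Theorem 3) | perturbed | at least $l^2/\sigma$ |
| Graded shrinking, no momentum | perturbed | $l+rlC/\sigma$ |
| Graded shrinking | perturbed | $l+(l+r\sqrt l)\sqrt{C/\sigma}$ |

Several authors adapt the sampling distribution. Glasmachers and Dogan (2013) replace shrinking by adaptive frequencies and report large practical gains. Csiba et al. (2015) and Perekrestenko et al. (2017) sample according to residuals or coordinate-wise gaps.

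Closest to our work are the refined analysis of Shalev-Shwartz and Zhang (2013) and the method of Vainsencher et al. (2015). The former treats distance from the optimal margin as strong convexity, but samples uniformly. The latter samples according to the smoothness of each loss on a region known to contain the optimum. Safe screening (Ogawa et al., 2013; Ndiaye et al., 2017) also relies on such a region. Our weights (4) need no such region, and they are valid from the first iteration.

Among interior point methods, Gu et al. (2025) train linear SVM in $\tilde O(ln^{(\omega+1)/2})$ time, where $\omega$ is the matrix multiplication exponent. For the related linear programs, known bounds include $\tilde O(\sqrt n(N+n^2))$ (Lee & Sidford, 2015) and $\tilde O(ln+n^{2.5})$ (van den Brand et al., 2021). These hold without perturbation, but are not nearly linear in $N$ for sparse data. Portnoy and Koenker (1997) speed up quantile regression by discarding observations far from a preliminary fit, under statistical assumptions on the design.

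Our bound on $\kappa$ is a continuous relative of the isolation lemma (Mulmuley et al., 1987; Beier & Vöcking, 2006). Anagnostides and Sandholm (2024) prove smoothed error bounds for zero-sum games.

## 5. Discussion and Conclusions

We have shown that graded shrinking reduces the cost of accurate L1-SVM training on perturbed low-rank data from nearly quadratic to nearly linear. On arbitrary data it retains the accelerated guarantees, and it always stops with a duality gap certificate.

Three questions remain. We do not know whether the term $r\sqrt l$ in (9) can be reduced. We have not analyzed the threshold rule of LIBLINEAR itself, which may remove a variable wrongly and leave it out for a long time. Finally, our constants were chosen to simplify the proofs, and we have not tested the method experimentally.

## Appendix: Proofs

### A. Proof of Lemma 1

Write $\theta_t=2/(t+2S)$. Let $z^t$ and $u^t$ be the values of $z$ and $z+cq$ before step $t$. The step evaluates $\nabla_iF$ at $\bar u^t=(1-\theta_t)u^t+\theta_tz^t$. For every $j$, whether drawn or not,

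$$u^{t+1}_j=\bar u^t_j+\frac{\theta_t}{p_j}(z^{t+1}_j-z^t_j). \tag{10}$$

**Feasibility.** We claim that $u_j^{t+1}$ is a convex combination of $z_j^0,\dots,z_j^{t+1}$, with weight $\theta_t/p_j$ on the last. By (10) and induction, only the weight of $z_j^t$ needs checking. It equals $1-\theta_0/p_j$ for $t=0$. For $t\ge1$ it equals

$$\frac{(1-\theta_t)\theta_{t-1}-\theta_t}{p_j}+\theta_t=\theta_t\Big(1-\frac1{(t+2S-1)p_j}\Big).$$

Both are nonnegative because $p_j\ge1/S$. Hence $u^t,\bar u^t\in\Omega$.

**Progress.** Let $u^*$ solve (5), and put $\mathcal E_t=F(u^t)-F(u^*)$ and

$$W_t=\sum_i\frac{1+D_{ii}}{2p_i^2}(z^t_i-u_i^*)^2=\frac{S^2}2\sum_iD_{ii}(z^t_i-u^*_i)^2.$$

Since $\nabla^2F\succeq D$, we have $W_0\le S^2\mathcal E_0$.

Condition on the past and drop the index $t$. Let $\hat z_i$ be the new value of $z_i$ if $i$ is drawn. It minimizes $\nabla_iF(\bar u)s+\frac{\theta(1+D_{ii})}{2p_i}(s-z_i)^2$ over $s\in[0,C]$. Using $Q_{ii}\le1$, and then the strong convexity of this scalar function,

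$$\begin{aligned}
EF(u^{t+1})&\le F(\bar u)+\theta\sum_i\Big[\nabla_iF(\bar u)(\hat z_i-z_i)+\frac{\theta(1+D_{ii})}{2p_i}(\hat z_i-z_i)^2\Big]\\
&\le F(\bar u)+\theta\nabla F(\bar u)^T(u^*-z)+\theta^2(W_t-EW_{t+1}).
\end{aligned}$$

Now $\theta(u^*-z)=\theta(u^*-\bar u)+(1-\theta)(u-\bar u)$, so convexity gives

$$E\big[\mathcal E_{t+1}/\theta_t^2+W_{t+1}\big]\le(1-\theta_t)\mathcal E_t/\theta_t^2+W_t.$$

We have $(1-\theta_t)/\theta_t^2\le1/\theta_{t-1}^2$ and $\theta_0=1/S$, and the last $\theta_t$ is at most $1/(3S)$. The expected final error is thus at most $(S^2\mathcal E_0+W_0)/(9S^2)\le2\mathcal E_0/9$.

**Number of runs.** On $\Omega$ we have $|G_i|\le1+lC$. Hence $\Delta\le\operatorname{gap}\le B$, and $(v-u)^T(Q+D)(v-u)\le3B$ for $u,v\in\Omega$. Comparing $u$ with $u+\lambda(v-u)$ gives

$$F(u)-F(u^*)\ge\lambda\nabla F(u)^T(u-v)-\tfrac32B\lambda^2,\qquad0\le\lambda\le1.$$

With $\lambda=\delta/(3B)$, this shows that (6) holds once the error is at most $\delta^2/(6B)$.

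The initial error is at most $\Delta(\alpha)\le B$. By Markov's inequality, more than $j$ runs are needed with probability at most $6B^2\delta^{-2}4^{-j}$. The expected number of runs is therefore $O(L)$. Each run draws fresh indices and has expected cost $O(N+S\sum_ip_in_i)=O(\sum_in_ik_i)$. ∎

### B. Proof of Theorem 1

Fix $\rho$. We use the regularized gap function (Fukushima, 1992) and a potential built from it:

$$\Gamma(\alpha)=\max_{v\in\Omega}\Big\{\nabla f(\alpha)^T(\alpha-v)-\frac\rho2\|v-\alpha\|^2\Big\},\qquad\Psi=\Gamma+\frac\Delta2.$$

Consider one outer iteration, with $d=\alpha^+-\alpha$ and $G^+=\nabla f(\alpha^+)$. By (4) and (6), every $v\in\Omega$ satisfies

$$(G^+)^T(\alpha^+-v)\le\delta+d^TD(v-\alpha^+)\le\delta+\frac14\sum_i|G_id_i|+\frac\rho2\|d\|^2+\frac\rho2\|v-\alpha^+\|^2.$$

Therefore

$$\Gamma(\alpha^+)\le\delta+\frac14\sum_i|G_id_i|+\frac\rho2\|d\|^2. \tag{11}$$

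Taking $v=\alpha$ in (6) gives $(G^+)^Td\le\delta-\rho\|d\|^2$. By convexity,

$$G^Td\le\Delta(\alpha^+)-\Delta(\alpha)\le\delta-\rho\|d\|^2. \tag{12}$$

In the definition of $\Gamma(\alpha)$, choose $v_i=\alpha_i^+$ if $G_id_i<0$ and $v_i=\alpha_i$ otherwise. This gives $\sum_i\max(-G_id_i,0)\le\Gamma(\alpha)+\frac\rho2\|d\|^2$. Together with (12),

$$\sum_i|G_id_i|=G^Td+2\sum_i\max(-G_id_i,0)\le2\Gamma(\alpha)+\delta.$$

Substitute this into (11), and bound $\rho\|d\|^2$ by (12). We obtain

$$\Psi(\alpha^+)\le\Psi(\alpha)-\tfrac12\Gamma(\alpha)+2\delta. \tag{13}$$

Suppose that $\rho\operatorname{dist}(\alpha,\Omega^*)^2\le\Delta(\alpha)+\epsilon'$ on $\Omega$. Taking $v$ to be the nearest solution gives $\Gamma\ge(\Delta-\epsilon')/2$, so $2\Gamma\ge\Psi-\epsilon'/2$. Then (13) yields

$$\Psi(\alpha^+)\le\tfrac34\Psi(\alpha)+\epsilon'/8+2\delta.$$

Since $\Psi\le3B/2$ on $\Omega$, after $R$ iterations

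$$\Gamma\le\Psi\le\frac{\epsilon^2}{2B}+\frac{\epsilon'}2. \tag{14}$$

There are two cases.

- If $\rho\le\kappa^{-2}$, take $\epsilon'=0$. For $\lambda\in[0,1]$ we have $\Gamma\ge\lambda\operatorname{gap}-\lambda^2B/2$. Choosing $\lambda=\epsilon/B$ and using (14) gives $\operatorname{gap}\le\epsilon$.
- If $\rho\le\epsilon/(2lC^2)$, take $\epsilon'=\rho lC^2\le\epsilon/2$. Then $\operatorname{gap}\le\Gamma+\epsilon'/2\le\epsilon$.

This proves the first assertion. Consequently there are $O(L)$ stages, and the stages with $\rho<1$ satisfy

$$\sum\rho^{-1/2}\le4\min\big(\kappa,C\sqrt{2l/\epsilon}\big). \tag{15}$$

The count of visits follows from Lemma 1, $R=O(L)$ and $k_i\le2\rho^{-1/2}$. ∎

### C. Proofs of Theorem 2 and Corollary 1

Put $b_i=1/t_i\in[1,2]$. The $b_i$ are independent and have densities at most $1/\sigma$.

**Lemma 2** *Let $Y=\lceil r\log_2(2l+1)+4\log_2l\rceil$ and $Z=r+Y+8$. Fix a nonempty index set $I$. With probability at least $1-l^{-3}$,*

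$$\#\{i\in I:|y_iw^Tx_i-1|\le\tau\}\le8|I|\tau/\sigma+Z,\qquad\forall w,\ \forall\tau\ge0. \tag{16}$$

*Proof.* We use a sample compression argument (cf. Floyd & Warmuth, 1995). First fix $\tau$. If $J$ is the set counted in (16), then $|y_i\bar x_i^Tw-b_i|\le2\tau$ for $i\in J$.

Within the span of $\{\bar x_i:i\in J\}$, these inequalities define a nonempty polytope. Take a vertex $v$. It is determined by at most $r$ linearly independent equations $y_j\bar x_j^Tv=b_j\pm2\tau$, and it lies in the span of the corresponding $\bar x_j$. There are at most $(2l+1)^r$ choices of these indices and signs.

Fix one choice and condition on its $b_j$. Then $v$ is fixed. Let $X$ count the other $i\in I$ with $|y_i\bar x_i^Tv-b_i|\le2\tau$. It is a sum of independent indicators with mean at most $\mu=4|I|\tau/\sigma$. Hence $E2^X\le e^\mu$, and

$$P(X\ge2\mu+Y)\le2^{-Y}.$$

Take a union bound over all choices and over $\tau=j\sigma/|I|$, $j=1,\dots,|I|$. With probability at least $1-l^{-3}$, we get $|J|\le r+Y+8|I|\tau/\sigma$ on this grid. Rounding any $\tau\le\sigma$ up to the grid adds at most 8. For $\tau>\sigma$, (16) is trivial. ∎

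The next lemma uses the one-dimensional Hardy–Littlewood maximal inequality in the following form. If $g:R\to[0,C]$ is nondecreasing, then for every $x>0$,

$$\operatorname{meas}\Big\{b:\ \sup_{s\ne0}\frac{|g(b+s)-g(b)|}{|s|}>x\Big\}\le\frac{2C}x. \tag{17}$$

**Lemma 3** *We have $E\kappa\le4\sqrt{lC/\sigma}\,(\sqrt{1+\ln l}+2)$. For any event $\mathcal A$ of probability $p$, we also have $E[\kappa\,1_{\mathcal A}]\le8l\sqrt{pC/\sigma}$.*

*Proof.* Fix $i$ and all $t_j$ with $j\ne i$. For $\beta\in[0,C]$, define

$$h(\beta)=\min_{\alpha_j\in[0,C],\,j\ne i}\ \frac12\Big\|\beta y_i\bar x_i+\sum_{j\ne i}y_j\alpha_jx_j\Big\|^2-\sum_{j\ne i}\alpha_j.$$

This function is continuous and convex, and it does not depend on $t_i$.

Let $H(b)=\max_{\beta\in[0,C]}(b\beta-h(\beta))$, and let $g(b)$ be the smallest maximizer. Then $g$ is nondecreasing and $H(b+s)-H(b)=\int_b^{b+s}g$. Let $M_i$ be the supremum in (17) at $b=b_i$. With $a=2C/\sigma$,

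$$P(M_i>x)\le a/x. \tag{18}$$

Write $\varphi(\beta)=h(\beta)-b_i\beta$ and $\hat\beta=g(b_i)$. For every $s$,

$$\varphi(\beta)\ge s\beta-H(b_i+s)\ge\varphi(\hat\beta)+s(\beta-\hat\beta)-M_is^2/2.$$

Optimizing over $s$ gives $\varphi(\beta)-\varphi(\hat\beta)\ge(\beta-\hat\beta)^2/(2M_i)$.

For $\beta\in[0,Ct_i]$, the value $\varphi(\beta)$ is the minimum of $f$ subject to $t_i\alpha_i=\beta$. Every solution therefore has $t_i\alpha_i^*=\beta^*:=\min(\hat\beta,Ct_i)$. If $\beta^*<\hat\beta$, then convexity gives, for $\beta\le\beta^*$,

$$\varphi(\beta)-\varphi(\beta^*)\ge\frac{\beta^*-\beta}{\hat\beta-\beta}\big(\varphi(\beta)-\varphi(\hat\beta)\big)\ge\frac{(\beta-\beta^*)^2}{2M_i}.$$

In either case, $t_i\ge1/2$ implies $(\alpha_i-\alpha_i^*)^2\le8M_i\Delta(\alpha)$ on $\Omega$. Summing over $i$,

$$\kappa^2\le8\sum_iM_i.$$

By (18), $E\min(M_i,la)\le a(1+\ln l)$, and

$$E\sqrt{\max(M_i-la,0)}\le\int_0^\infty\frac{a\,ds}{la+s^2}\le2\sqrt{a/l}.$$

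Subadditivity of the square root and Jensen's inequality now give the first claim.

For the second claim, use $\kappa\le\sqrt8\sum_i\sqrt{M_i}$ and

$$E[\sqrt{M_i}\,1_{\mathcal A}]\le\int_0^\infty\min(p,a/s^2)\,ds=2\sqrt{ap}.\qquad∎$$

**Proof of Theorem 2.** Partition the indices into classes $I_q=\{i:2^q\le n_i<2^{q+1}\}$. At most $l$ classes are nonempty. Outside an event $\mathcal A$ of probability at most $l^{-2}$, (16) holds for all of them.

Assume that $\mathcal A$ does not occur, and consider any outer iteration. Since (16) holds for all $w$, the $(Z+j)$th smallest $|G_i|$ in a class $I$ is at least $\sigma j/(8|I|)$. Thus

$$\sum_{i\in I}D_{ii}^{-1/2}\le\frac Z{\sqrt\rho}+\sum_{j=1}^{|I|}\sqrt{\frac{32C|I|}{\sigma j}}\le\frac Z{\sqrt\rho}+12|I|\sqrt{C/\sigma}.$$

Using $k_i\le1+D_{ii}^{-1/2}$ and summing over the classes,

$$\sum_in_ik_i\le N+24N\sqrt{C/\sigma}+4\hat nZ/\sqrt\rho.$$

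In the stage $\rho=1$, the left side is also at most $2N$. By Lemma 1 and (15), the expected cost given the data is

$$O\big(L^3N(1+\sqrt{C/\sigma})+L^2\hat nZ\kappa\big).$$

On $\mathcal A$, we use $k_i\le2\rho^{-1/2}$ instead, which gives $O(L^2N(1+\kappa))$. Now take expectations using Lemma 3. Since $Z=O(r\log l)$ and $E[\kappa1_{\mathcal A}]\le8\sqrt{C/\sigma}$, we obtain (9). ∎

**Proof of Corollary 1.** Let $S_2=\sum_ik_i^2$ and $s=u^*-u$. Exact minimization over $u_i$ does at least as well as the feasible step $s_i/k_i^2$. That step changes $F$ by at most $k_i^{-2}(\nabla_iF(u)s_i+D_{ii}s_i^2/2)$. The expected change is therefore at most

$$\frac1{S_2}\Big(\nabla F(u)^Ts+\frac12s^TDs\Big)\le-\frac{F(u)-F(u^*)}{S_2}.$$

So a run again divides the expected error by at least four.

Apply (16) to the set of all indices. As above,

$$S_2\le l+Z/\rho+32(lC/\sigma)(1+\ln l),$$

and $S_2\le2l$ when $\rho=1$. The expected number of visits given the data is then $\tilde O(l+lC/\sigma+r\kappa^2)$.

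Condition (16) fails with probability at most $0.01$. By Markov's inequality, $\kappa>25E\kappa$ has probability at most $0.04$, and the number of visits exceeds 20 times its conditional mean with probability at most $0.05$. Lemma 3 completes the proof. ∎

### D. Proof of Theorem 3

Here $x_i=t_i$. Put $\beta_i=t_i\alpha_i$, so that $w=\sum_iy_i\beta_i$.

**The solution.** If $w^*<1$, all positive instances would have $\alpha_i^*=1$, and then $w^*\ge3m/2-m\ge1$. If $w^*>2$, they would all have $\alpha_i^*=0$, and then $w^*\le0$. Hence $1\le w^*\le2$. All negative instances have $\alpha_i^*=1$, so the $\beta_i^*$ of the positive instances sum to a number in $[m/2+1,m+2]$.

Let $t^*=1/w^*$. A positive instance has $\alpha_i^*=1$ if $t_i<t^*$, and $\alpha_i^*=0$ if $t_i>t^*$. Almost surely at most one has $t_i=t^*$. It follows that at least $m/2$ lie below $t^*$ and at least $m-5$ lie above it. Let $a$ and $b$ index the second nearest positive instance below and above $t^*$, respectively.

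Let $\mathcal S$ be the event that all spacings between consecutive positive instances lie in $[\sigma/l^3,\ 4\sigma(\ln l)/l]$. Union bounds show that each of the two requirements fails with probability at most $1/l$. On $\mathcal S$,

$$\eta:=t_b-t_a\le16\sigma(\ln l)/l,\qquad|\nabla_af(\alpha^*)|,\ |\nabla_bf(\alpha^*)|\ge\sigma/l^3.$$

**A coupled run.** Exchange $t_a$ and $t_b$. The new data have the same distribution as the old. Run the same order on both, and mark the second run with primes.

Convexity and optimality give $\Delta(\alpha)\ge\sum_i|\nabla_if(\alpha^*)||\alpha_i-\alpha_i^*|$. If $\mathcal S$ holds and both runs reach the stated accuracy, then $\alpha_a\ge3/4$ and $\alpha'_a\le1/4$. Hence

$$\beta_a-\beta_a'\ge1/8. \tag{19}$$

An update of $i$ forms $s=w-y_i\beta_i$, and then sets

$$\beta_i\leftarrow\min(\max(1/t_i-y_is,0),t_i),\qquad w\leftarrow s+y_i\beta_i.$$

The new $y_i\beta_i$ is a nonincreasing 1-Lipschitz function of $s$. For $i\notin\{a,b\}$, both runs use the same function. The new value of $|w-w'|+|\beta_i-\beta_i'|$ is then $|s-s'|$, which is at most the old value.

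For $i\in\{a,b\}$, the two functions differ by at most $4\eta$, so this sum grows by at most $8\eta$. If $a$ and $b$ receive $T_{ab}$ updates in total, then

$$|w-w'|+\|\beta-\beta'\|_1\le8\eta T_{ab}.$$

Thus (19) requires $T_{ab}\ge l/(1024\sigma\ln l)$.

The pair $(a,b)$ is uniform among the positive indices and independent of the order. Hence $ET_{ab}\le8T/(3l)$, and by Markov's inequality the requirement holds with probability at most $0.1$. The two runs have the same success probability $P$. Therefore $2P\le1+0.1+2/l$, and $P\le0.6$. ∎

### E. Proof of Theorem 4

**The data.** Set

$$K=\lfloor\sqrt{C/\sigma}/10\rfloor,\qquad M=\lceil7K/\sigma\rceil,\qquad A=\sqrt{CM}/2,\qquad\tau=(1+3\sigma)/A.$$

Then $K\ge\sqrt{C/\sigma}/20$, $\tau^2KC\le\sigma$ and $M+K+1\le l/2$.

All labels are $+1$, and the $t_i$ are uniform on $[1-\sigma,1]$. With unit vectors $e_0,\dots,e_{K+2}$, the $\bar x_i$ are:

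- $M$ *anchors* $e_0/(4A)$;
- *link* $0$, equal to $e_1/2$;
- *links* $j=1,\dots,K$, equal to $\tau e_0+(e_{j+1}-e_j)/2$;
- *decoys* $\tau e_0+e_{K+2}/\sqrt2$ in all remaining positions.

All norms are at most one. Before perturbation, links $1,\dots,K$ have the same norm as the decoys. We place these links among the decoys uniformly at random. Initially $\alpha_i=C$ for the anchors and $\alpha_i=0$ otherwise.

As long as only links have changed, $(1-\sigma)A\le w_0\le A+\tau KC$. Consequently,

$$t_i\tau w_0\ge(1-\sigma)^2(1+3\sigma)\ge1,\qquad\tau w_0\le1+4\sigma,\qquad w_0<4A.$$

So neither anchors nor decoys ever violate optimality, and they stay locked.

**Link $K$ must be unlocked.** Index the links by $j$ and put $\beta_j=t_j\alpha_j$. Then $\beta_j=2\sum_{k=j+1}^{K+1}w_k$. Suppose that $\alpha_K=0$, so $w_{K+1}=0$.

Let $j$ be the largest index in $\{1,\dots,K\}$ with $G_j\le-\sigma$, and let $j=0$ if there is none. For $j<k\le K$, the inequality $G_k>-\sigma$ implies $w_k\le w_{k+1}+10\sigma$. Hence $w_k\le10\sigma K$ for these $k$, and

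$$\alpha_j\le40\sigma K^2\le C/2.$$

If $j=0$, then $G_0\le5\sigma K-1\le-1/2$, because $C\sigma\le1$. Thus $G_j\le-\sigma$ in either case. Increasing $\alpha_j$ by $\sigma$ is feasible and lowers $f$ by at least $\sigma^2/2$. Therefore $\Delta(\alpha)\ge\sigma^2/2$.

**Finding the links is slow.** Say that link $0$ is discovered at time zero. Link $j$ is discovered at the first visit to it after link $j-1$ is discovered.

Suppose that exactly links $0,\dots,j$ are discovered and that all other variables are locked. A visit to a link $k\ge j+2$ returns $t_k\tau w_0-1\ge0$, just as a decoy in that position would. By induction, only discovered links are ever unlocked.

Fix the method's random choices and the value $t_i$ at each position. Given the $K$ discovery times, one can reconstruct every answer the method receives, and hence the positions of the links. So at most $\binom TK$ placements allow all links to be discovered within $T$ visits.

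There are at least $(l/2)^K$ placements. For $T\le Kl/11$, the probability of discovering all links is therefore at most

$$\Big(\frac{2eT}{Kl}\Big)^K\le\frac12.$$

By averaging, some fixed placement satisfies the same bound. Finally, $Kl/11\ge l\sqrt{C/\sigma}/220$. ∎
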